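\documentclass[journal,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HR}{\mathbf{R}}
\newcommand{\CC}{\mathcal{C}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1.} }

\title{Sharp limits on resilient recursive estimation by continuous tame observers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch estimators can recover the state of a linear system from $T$ measurements of which a constant fraction are outliers. This paper determines how much of that property survives in a recursive observer whose memory consists of $q$ real numbers. The update maps may depend on time and are assumed to be continuous and tame, that is, definable in an o-minimal structure (semialgebraic maps, for instance). For every linear time-varying system of dimension $n\leq q$, we show that exact recovery of the initial state under $r$ outliers, in the absence of dense noise, forces $r<256\,T^{1-1/(q-n+1)}$. When each window of outputs of some fixed length determines the initial state, we construct piecewise linear observers which attain this exponent for every fixed $q>n$, with an error linear in the dense noise. For the same systems, the least order which corrects a sufficiently small constant fraction of outliers is $\Theta(\log T)$.
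\end{abstract}

\section{Introduction}

\paragraph{Context}
Kircher, Bako, Blanco and Benallouch \cite{KBBB} call a state estimator resilient to $r$ outliers if its error is controlled by the distance from the measurement noise to the set of $r$-sparse sequences. In particular, the state must be recovered exactly when the noise is $r$-sparse. They establish this property for a class of optimization-based estimators, and $r$ can be proportional to the horizon $T$. These estimators store all the measurements, and the conclusion of \cite{KBBB} proposes to look for inexpensive adaptive versions. We study how far this program can go if the resilience property is to be kept.

\paragraph{Related works}
Exact correction of sparse measurement errors has mostly been studied in batch form \cite{Fawzi,KBBB}. Recursive designs such as saturated observers \cite{AZ} and moving-horizon estimators \cite{AA} are usually analyzed for stability and for the attenuation of outliers, which are different requirements.

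The closest results concern a constant scalar signal and come from the literature on data streams. The majority vote of Boyer and Moore \cite{BM} corrects any $r<T/2$ outliers with two registers, but its update is discontinuous. Among continuous schemes, the remedian \cite{RB} nests medians of small groups, and the merging method of \cite{MP,MRL} finds an approximate median, hence corrects a constant fraction of outliers, with $O(\log^2T)$ registers. The summary of \cite{GK} needs only $O(\log T)$ registers but is again discontinuous. Cormode and Vesel\'y \cite{CV} proved that it is optimal among deterministic comparison-based quantile summaries, and Wang \cite{Wang} obtained tight bounds for approximate counting with finitely many states. Neither lower bound applies to observers: a real register can count and do arithmetic, and exact recovery asks for less than an approximate median. Our use of two indistinguishable histories with separate costs is nevertheless inspired by these two works.

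Lower bounds on real-valued memory are commonly obtained by applying a rank argument \cite{Abelson} or the Borsuk--Ulam theorem (see \cite{Qureshi} for a recent instance) to a single cut of the data. A single cut does not suffice here. If $r<T/4$, the median of the longer side of any cut is already the exact value of the signal.

\paragraph{Contributions}
We consider observers of order $q$ with continuous tame updates, for a system of dimension $n\leq q$. The main result is that exact recovery under $r$ outliers requires
\[
r<256\,T^{1-1/(q-n+1)}.
\]
The constant depends neither on the system nor on the complexity of the updates. Conversely, if each window of outputs of a fixed length determines the initial state, we construct resilient observers which attain this exponent for every fixed $q>n$. Orders $n+1$, $n+2$, $n+3$ thus correct $\Theta(T^{1/2})$, $\Theta(T^{2/3})$, $\Theta(T^{3/4})$ outliers. A second construction corrects a small constant fraction of outliers with order $O(\log T)$, which the main result shows to be optimal in this class. We are not aware of an earlier lower bound for this problem that grows with the horizon at a fixed outlier fraction.

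\paragraph{Outline}
Section~\ref{sec:problem} states the problem. The observers are constructed in Section~\ref{sec:construction}, and the matching limit is proved in Section~\ref{sec:limit}. Section~\ref{sec:variants} examines smooth and discontinuous updates, and Section~\ref{sec:conclusion} concludes. Two technical proofs are placed in the appendix.

\paragraph{Notation}
$\|\cdot\|$ is the infinity norm of a vector, or the induced norm of a matrix. $\med(a,b,u)$ is the median of three numbers, that is, the projection of $u$ on the interval with endpoints $a$ and $b$. A map is called \emph{piecewise linear} if it is composed of linear maps, minima and maxima.

\noindent\textit{Tame maps.} A finite family of maps is \emph{tame} if all its members are definable in one o-minimal expansion of the real field \cite{vdD}. Semialgebraic maps are tame. By Wilkie's theorem \cite{Wilkie}, so are all maps specified by finitely many arithmetic operations, exponentials, logarithms, comparisons and minimizations over real variables.

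\section{The Recursive Resilient Estimation Problem}\label{sec:problem}

Consider the system of \cite{KBBB} without process noise,
\begin{equation}\label{eq:sys}
\Sigma:\quad x_{t+1}=A_tx_t,\qquad y_t=C_tx_t+f_t,
\end{equation}
with $x_t\in\R^n$, $n\geq1$, $y_t\in\R^{n_y}$ and $0\leq t<T$. This is the setting in which resilience is defined in \cite[Def.~2]{KBBB}. We have $y_t=M_tx_0+f_t$ with $M_t=C_tA_{t-1}\cdots A_0$. Estimating the trajectory amounts to estimating $x_0$, and so does estimating the last state when the $A_t$ are invertible.

\begin{definition}[Observer]
An observer of order $q$ consists of an initial memory $\xi_0\in\R^q$, updates $G_t:\R^q\times\R^{n_y}\to\R^q$ and an output map $h:\R^q\to\R^n$, acting by
\begin{equation}\label{eq:obs}
\xi_{t+1}=G_t(\xi_t,y_t),\qquad \hat x_0=h(\xi_T).
\end{equation}
It is continuous, tame or piecewise linear if the family $\{G_t\}$ is. No regularity is required of $h$.
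\end{definition}

All these maps may depend on $\Sigma$, on $T$ and on the number of outliers. The entries of $\xi_t$ will be called registers.

\begin{definition}[Correction and resilience]
The observer \emph{corrects $r$ outliers} if $\hat x_0=x_0$ for every $x_0$ and every $f$ having at most $r$ nonzero samples. It is \emph{resilient to $r$ outliers} if there is a $\mathcal{K}_\infty$ function $g$ such that, for all $x_0$ and $f$,
\begin{equation}\label{eq:res}
\|\hat x_0-x_0\|\leq g\Big(\inf_{\omega}\sum_t\|f_t-\omega_t\|\Big),
\end{equation}
where $\omega$ ranges over the sequences having at most $r$ nonzero samples.
\end{definition}

Resilience implies correction, and this remains true with any of the pseudo-distances allowed in \cite{KBBB}. We will prove the limit for correction and the constructions for resilience. Only the constructions need an observability assumption:

\smallskip
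\noindent(U) \emph{There is an integer $\ell$ such that, for every $t$, the matrix $O_t$ obtained by stacking $M_t,\ldots,M_{t+\ell-1}$ has rank $n$.}
\smallskip

An observable time-invariant system with invertible $A$ satisfies (U) with $\ell=n$. Under (U), let $\kappa\geq1$ bound, over the horizon, the norms of the $M_t$ and of some left inverses of the $O_t$. It can be taken independent of $T$ when, for example, the system is time-invariant and $A$ is orthogonal. With the loss $\|\cdot\|$, the concentration ratio of \cite{KBBB} is at most $r\kappa^2/\lfloor T/\ell\rfloor$. By \cite[Thm.~3]{KBBB}, a convex batch estimator therefore corrects any $r<\lfloor T/\ell\rfloor/(2\kappa^2)$ outliers.

\paragraph{Problem}
Determine the largest number $r^\star(q,T)$ of outliers that a continuous tame observer of order $q$ can correct.

\section{A class of piecewise linear resilient observers}\label{sec:construction}

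\subsection{Estimation of a constant scalar}

Let $u_1,u_2,\ldots$ be measurements of a number $\vartheta$. Given $\varepsilon\geq0$, call $u_i$ \emph{bad} if $|u_i-\vartheta|>\varepsilon$, and call a number \emph{accurate} if it lies within $3\varepsilon$ of $\vartheta$. The procedures below know neither $\vartheta$ nor $\varepsilon$. Their basic step is a continuous way of choosing between two candidates.

\begin{lem}[Duel]\label{lem:duel}
Given $a,b\in\R$ and samples $u_1,\ldots,u_L$, let
\begin{equation}\label{eq:duel}
\begin{aligned}
w&=\frac1L\sum_{i=1}^L\med(a,b,u_i),\\
e&=\med\Big(a,b,2w-\frac{a+b}{2}\Big).
\end{aligned}
\end{equation}
If $a$ or $b$ is accurate and at most $L/4$ samples are bad, then $e$ is accurate.
\end{lem}

\begin{proof}
After exchanging $a$ and $b$ and changing all signs if needed, we may assume that $a$ is accurate and $a\leq b$. Then $e\geq a\geq\vartheta-3\varepsilon$. Let $v=\max(a,\vartheta+\varepsilon)\leq\vartheta+3\varepsilon$. If $b\leq v$, then $e\leq v$. Otherwise each sample which is not bad contributes at most $v$ to the sum, and each bad one at most $b$. Hence $w\leq(3v+b)/4$, and
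\[
e\leq\max\Big(a,\frac{3v-a}{2}\Big)\leq\vartheta+3\varepsilon ,
\]
as is seen by substituting the two possible values of $v$.
\end{proof}

A duel runs on three registers, which hold $a$, $b$ and the partial sum of $w$. We say that a procedure \emph{tolerates} $r$ bad samples if, for all $\vartheta$ and $\varepsilon$, it ends with an accurate number in a designated register whenever at most $r$ samples are bad.

\begin{prop}[Fixed number of registers]\label{prop:fixed}
For all integers $k\geq2$ and $B\geq1$, there is a piecewise linear procedure $P_k$ with $k$ registers which reads $(4k-7)B^k$ samples and tolerates $B^{k-1}-1$ bad ones.
\end{prop}

\begin{proof}
The procedure $P_2$ reads $B$ groups of $B$ samples and returns the largest of the $B$ group minima. This takes two registers. With fewer than $B$ bad samples, no group is entirely bad, so the result is at most $\vartheta+\varepsilon$. Some group has no bad sample, so the result is at least $\vartheta-\varepsilon$.

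The procedure $P_{k+1}$ keeps a candidate, initially $0$, in one register and performs $B$ rounds. In each round it first runs $P_k$ in the other $k$ registers. It then replaces its candidate by the outcome of a duel with the result of this run, using the next $4B^k$ samples. The duel fits in the $k+1\geq3$ registers, and the number of samples read is
\[
B\big((4k-7)B^k+4B^k\big)=(4k-3)B^{k+1}.
\]
If fewer than $B^k$ samples are bad, one of the $B$ runs meets fewer than $B^{k-1}$ of them and has an accurate result. Lemma~\ref{lem:duel} applies to the duel of that round and to all later ones.
\end{proof}

With $10^6$ samples, for example, two registers tolerate $999$ bad samples and three registers tolerate $3363$. To reach a constant fraction, we let duels of different lengths share their samples.

\begin{prop}[Constant fraction]\label{prop:log}
For every integer $p\geq1$, there is a piecewise linear procedure with $3p$ registers which reads $2^{p+1}-1$ samples and tolerates $\lfloor 2^p/16\rfloor$ bad ones.
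\end{prop}

\begin{proof}
Form a binary tree whose leaf $(0,t)$ carries $u_t$, $1\leq t\leq2^p$. For $1\leq i\leq p$ and $1\leq a\leq2^{p-i}$, node $(i,a)$ carries the outcome of a duel between its children $(i-1,2a-1)$ and $(i-1,2a)$, using the $2^{i-1}$ samples with indices
\begin{equation}\label{eq:window}
a2^i+2^{i-1},\ \ldots,\ (a+1)2^i-1 .
\end{equation}
The value of $(i,a)$ is available at time $(a+1)2^i-1$. Thus both children are known before their duel starts, and the first child of $(i,a+1)$ arrives just when the duel of $(i,a)$ ends. Three registers for each $i$ therefore suffice.

There is a $t\leq2^p$ such that every interval of integers starting at $t$ contains a proportion at most $1/16$ of bad indices. Otherwise, starting from $1$, we could cover $\{1,\ldots,2^p\}$ by consecutive disjoint intervals with a larger proportion each, and there would be more than $2^p/16$ bad samples. (This is the usual proof of the one-sided maximal inequality.)

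For this $t$, the sample $u_t$ is accurate. If $(i,a)$ is an ancestor of $(0,t)$, the window \eqref{eq:window} lies in $\{t,\ldots,t+2^{i+1}-1\}$ and so contains at most $2^{i+1}/16=2^{i-1}/4$ bad samples. By Lemma~\ref{lem:duel}, accuracy passes from this leaf to the root.
\end{proof}

\subsection{The state observer}

\begin{theorem}[Resilient observers]\label{th:upper}
Assume (U) and let $N=\lfloor T/(n\ell)\rfloor$. Let $k$ and $r$ be integers given in one of the following ways:
\begin{itemize}
\item[(i)] $k\geq2$ and $r=B^{k-1}-1$, where $B\geq1$ is an integer such that $(4k-7)B^k\leq N$;
\item[(ii)] $N\geq3$, $k=3\lfloor\log_2N\rfloor$ and $r=\lfloor N/64\rfloor$.
\end{itemize}
Then there is a piecewise linear observer of order $n+k-1$ such that, for every $\varepsilon\geq0$,
\begin{equation}\label{eq:gain}
\|\hat x_0-x_0\|\leq12\kappa^3\varepsilon
\end{equation}
whenever $\|f_t\|>\varepsilon$ holds for at most $r$ times $t$. In particular, it is resilient to $r$ outliers.
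\end{theorem}

\begin{proof}
In both cases, some procedure $P$ with $k$ registers reads at most $N$ samples and tolerates $r$ bad ones. In case (ii), take the largest $p$ with $2^{p+1}-1\leq N$ in Proposition~\ref{prop:log}, so that $N/4<2^p\leq N$.

Divide the horizon into $n$ stages of $N$ blocks, each block having $\ell$ samples, and ignore the remainder. Stage $i$ estimates the $i$-th entry of $x_0$ by feeding $P$ one number per block, and stores the result. Call a block clean if $\|f_t\|\leq\varepsilon$ throughout it. At most $r$ blocks are not clean.

For $i<n$, the number fed to $P$ is the $i$-th row of a left inverse of $O_t$ applied to the block. It is accumulated in one additional register, so this stage uses $(i-1)+1+k\leq n+k-1$ registers. On a clean block the number has error at most $\kappa\varepsilon$, and hence the estimate has error at most $3\kappa\varepsilon$.

Stage $n$ needs no accumulator. The last column of $O_t$ has an entry of modulus at least $1/\kappa$. When the corresponding scalar measurement arrives, subtract the contribution of the $n-1$ stored estimates and divide by that entry. On a clean block the error is at most $\kappa(1+3\kappa^2)\varepsilon\leq4\kappa^3\varepsilon$. This gives \eqref{eq:gain}.

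Finally, choose for $\varepsilon$ the $(r+1)$-th largest of the $\|f_t\|$. It does not exceed the infimum in \eqref{eq:res}.
\end{proof}

When $\kappa$ is bounded, the gain in \eqref{eq:gain} is independent of $T$, $r$ and $q$. Process noise can be accounted for by adding its effect on the output to $f_t$, as in \cite[Sec.~V]{KBBB}.

\section{The limit on the resilience of continuous tame observers}\label{sec:limit}

We now show that the exponent obtained above cannot be improved. The idea is to inject very small outliers and to count how many of their degrees of freedom remain in the memory. If this count is as small as possible, the outliers have been forgotten, and the same memory can be explained without them. If it is as large as possible, there is no room left to record a still smaller change of the initial state. Over any period in which one of these extremes is out of reach, the observer behaves as if it had one register less.

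Throughout this section we fix a system \eqref{eq:sys} and a continuous tame observer of order $q\geq n$, and we set
\[
k=q-n+1 .
\]

\subsection{Some notational conventions for the analysis}

To handle many orders of magnitude at once, we work in a field with infinitesimals. A \emph{formula} will mean a first-order formula built from $+$, $\times$, $<$, the maps $G_t$ and the entries of $\xi_0$ and of the $M_t$. There are countably many formulas. A set or a map is \emph{$a$-definable} if it is given by a formula with the finite tuple $a$ as parameter. Let $\HR\supset\R$ be a nonprincipal ultrapower of $\R$ over the integers. We use the following standard facts.
\begin{itemize}
\item[(F1)] A sentence holds in $\HR$ if and only if it holds in $\R$. A countable family of formulas with parameters in $\HR$ has a common solution if each finite subfamily has one \cite{CK}.
\item[(F2)] The domain of an $a$-definable map has a finite partition into $a$-definable sets on each of which the map is continuous. A definable set $X$ has finitely many isolated points, and $\dim(\overline X\setminus X)<\dim X$ if $X\neq\emptyset$ \cite[Ch.~3--4]{vdD}.
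\item[(F3)] Let $\dim(a/b)$ be the least dimension of a $b$-definable set containing $a$, and let $\dim(a)$ be the same quantity without parameters. Then $\dim(a,b)=\dim(a/b)+\dim(b)$ \cite[Sec.~1]{Pillay}.
\end{itemize}
For a semialgebraic observer, the dimensions in (F3) are transcendence degrees.

Fix $\theta\in\R^n$ with $\dim(\theta)=n$. Such a point exists since only countably many null sets have to be avoided. For finite tuples over $\HR$, we write
\begin{itemize}
\item $\rk(a)=\dim(a/\theta)$, called the \emph{rank} of $a$;
\item $a\equiv b$ if $a$ and $b$ belong to the same $\theta$-definable sets;
\item $\langle a\rangle$ for the countable field of $(\theta,a)$-definable numbers;
\item $s\ll a$ if $\|s\|$ is smaller than every positive element of $\langle a\rangle$.
\end{itemize}
Note that $0\ll a$, and that $s\ll a$ implies $s\ll b$ when the entries of $b$ lie in $\langle a\rangle$. The next lemma collects classical properties of specialization; see \cite[Ch.~7]{BCR} for the semialgebraic case. A proof is given in Appendix~\ref{app:inf}.

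\begin{lem}[Small perturbations]\label{lem:inf}
\leavevmode
\begin{itemize}
\item[(a)] Let $G$ be $\theta$-definable and continuous on its domain, which contains $a$ and $b$. If $b-a\ll a$, then $G(b)-G(a)\ll a$.
\item[(b)] If $b-a\ll a$ and $\rk(b)\leq\rk(a)$, then $b\equiv a$.
\item[(c)] If $s\ll a$ and $a'\equiv a$, then for every tuple $z$ there is $s'\ll(a',z)$ such that $(a',s')\equiv(a,s)$.
\end{itemize}
\end{lem}

\subsection{Ambiguity and reachability of a memory}

For $\xi\in\HR^q$, let $\CC_t(\xi,j)$ be the set of initial states $\eta\in\HR^n$ for which some noise with at most $j$ nonzero samples drives the observer to $\xi_t=\xi$. For fixed $t$ and $j$, the relation $\eta\in\CC_t(\xi,j)$ is a formula in $(\eta,\xi)$.

\begin{definition}[Ambiguity index]
$J_t(\xi)$ is the least $j$ such that $\theta$ belongs to $\CC_t(\xi,j)$ and is not isolated in it. It is $+\infty$ if there is no such $j$.
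\end{definition}

We have $J_0(\xi_0)=0$, and $J_t(\xi)=J_t(\xi')$ when $\xi\equiv\xi'$. If the observer corrects $r$ outliers, no set $\CC_T(\xi,r)$ has two points. This holds over $\R$, hence over $\HR$ by (F1), and so
\begin{equation}\label{eq:J}
J_T(\xi)>r\qquad\forall\xi\in\HR^q .
\end{equation}

For $t\leq u\leq T$, let $\Phi_{t,u}(\xi,f)$ be the memory at time $u$ obtained from the memory $\xi$ at time $t$ and the data $M_\tau\theta+f_\tau$, $t\leq\tau<u$. This map is continuous and $\theta$-definable.

\begin{definition}[Reachability]
We write $(t,\xi)\to_c(u,\zeta)$ if $\zeta\equiv\Phi_{t,u}(\xi,f)$ for some $f\ll\xi$ with at most $c$ nonzero samples. We then call $\zeta$ \emph{reachable} from $(t,\xi)$ at time $u$. The \emph{level} of a memory $\zeta$ is $\min(\rk(\zeta),k)$.
\end{definition}

Reachability is transitive, and the numbers $c$ add up. Indeed, let $f\ll\xi$ give $(t,\xi)\to_c(u,\zeta)$ and let $s\ll\zeta$ give $(u,\zeta)\to_{c'}(v,\chi)$. Put $\zeta'=\Phi_{t,u}(\xi,f)\equiv\zeta$. Lemma~\ref{lem:inf}(c) provides $s'\ll(\zeta',\xi)$ with $(\zeta',s')\equiv(\zeta,s)$. Then $s'$ has the same support as $s$, and $\Phi_{u,v}(\zeta',s')\equiv\chi$. So $(f,s')$ gives $(t,\xi)\to_{c+c'}(v,\chi)$.

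The following lemma makes precise the two extremes described at the beginning of the section.

\begin{lem}[Extreme memories]\label{lem:rules}
Let $J_t(\xi)<\infty$ and $(t,\xi)\to_c(u,\zeta)$.
\begin{itemize}
\item[(a)] $J_u(\zeta)\leq J_t(\xi)+u-t$.
\item[(b)] If $\rk(\zeta)\leq\rk(\Phi_{t,u}(\xi,0))$, then $(t,\xi)\to_0(u,\zeta)$.
\item[(c)] If $\zeta$ has the largest level among the memories reachable from $(t,\xi)$ at time $u$, then $J_u(\zeta)\leq J_t(\xi)+c$.
\end{itemize}
\end{lem}

\begin{proof}
All the statements are invariant under $\equiv$, so we may assume that $\zeta=\Phi_{t,u}(\xi,f)$, where $f\ll\xi$ has at most $c$ nonzero samples. Let $j=J_t(\xi)$.

(a) Counting every new sample as an outlier gives $\CC_t(\xi,j)\subset\CC_u(\zeta,j+u-t)$.

(b) Let $\gamma=\Phi_{t,u}(\xi,0)$. By Lemma~\ref{lem:inf}(a), $\zeta-\gamma\ll\xi$, and hence $\zeta-\gamma\ll\gamma$. Lemma~\ref{lem:inf}(b) gives $\zeta\equiv\gamma$.

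(c) We have $\theta\in\CC_u(\zeta,j+c)$ and must show that $\theta$ is not isolated in this set. Suppose first that $\rk(\zeta)\geq k$. By (F3),
\[
\dim(\theta/\zeta)=n+\rk(\zeta)-\dim(\zeta)\geq n+k-q=1 .
\]
The isolated points of $\CC_u(\zeta,j+c)$ form a finite $\zeta$-definable set, which therefore cannot contain $\theta$.

Suppose now that $\rk(\zeta)<k$. Then $\zeta$ has the largest rank among the memories reachable at time $u$. Since $\theta$ is not isolated in $\CC_t(\xi,j)$ and $\langle\xi,f\rangle$ is countable, (F1) gives $\eta\in\CC_t(\xi,j)$ with
\[
0\neq\eta-\theta\ll(\xi,f).
\]
Put $f'_\tau=f_\tau+M_\tau(\eta-\theta)$ and $\zeta'=\Phi_{t,u}(\xi,f')$. The data leading to $\zeta'$ are $M_\tau\eta+f_\tau$, so
\begin{equation}\label{eq:eta}
\eta\in\CC_u(\zeta',j+c).
\end{equation}
Since $f'\ll\xi$, the memory $\zeta'$ is reachable and $\rk(\zeta')\leq\rk(\zeta)$. By Lemma~\ref{lem:inf}(a), $\zeta'-\zeta\ll(\xi,f)$, hence $\zeta'-\zeta\ll\zeta$. Lemma~\ref{lem:inf}(b) now gives $\zeta'\equiv\zeta$.

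Consider the $\theta$-definable function
\[
\varrho(z)=\min\big\{1,\dist\big(\theta,\CC_u(z,j+c)\setminus\{\theta\}\big)\big\},
\]
where the distance to the empty set is $+\infty$. By (F2), it is continuous on some $\theta$-definable set containing $\zeta$. This set contains $\zeta'$ too. If $\varrho(\zeta)$ were positive, Lemma~\ref{lem:inf}(a) would give
\[
\varrho(\zeta')>\varrho(\zeta)/2>\|\eta-\theta\|,
\]
contradicting \eqref{eq:eta}. Hence $\varrho(\zeta)=0$, as required.
\end{proof}

\subsection{The cost of keeping the memory ambiguous}

Let $J_t(\xi)<\infty$. We say that there is a \emph{route of cost $(c,j)$} from $(t,\xi)$ to $(u,\zeta)$, with $c$ and $j$ nonnegative integers, if
\[
(t,\xi)\to_c(u,\zeta)\quad\text{and}\quad J_u(\zeta)\leq J_t(\xi)+j .
\]
Routes can be concatenated, and their costs add up. We say that $(t,\xi,u)$ has \emph{height at most $m$} if there is an integer $d$ such that all the memories reachable from $(t,\xi)$ at the times $t+1,\ldots,u$ have their level in $[d,d+m]$. By transitivity, the same property then holds for $(t',\zeta,u')$ whenever $t\leq t'\leq u'\leq u$ and $\zeta$ is reachable at time $t'$.

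\begin{definition}
$H_m(N)$ is the least integer with the following property. Whenever $J_t(\xi)<\infty$, $u-t\leq N$ and $(t,\xi,u)$ has height at most $m$, there is a route from $(t,\xi)$ to some $(u,\zeta)$ whose cost satisfies $c+j\leq H_m(N)$.
\end{definition}

Taking $f=0$ in parts (a) and (c) of Lemma~\ref{lem:rules}, and concatenating routes, we obtain
\begin{equation}\label{eq:basic}
\begin{gathered}
H_m(N)\leq N,\qquad H_0(N)=0,\\
H_m(N+N')\leq H_m(N)+H_m(N').
\end{gathered}
\end{equation}
Also, $H_m$ is nondecreasing. The key step is the next inequality.

\begin{lem}[Reduction of the height]\label{lem:rec}
For all integers $m,B,L\geq1$ and $N\geq0$,
\begin{equation}\label{eq:rec}
H_m(N+BL)\leq\max\{4L,H_m(N)\}+BH_{m-1}(L).
\end{equation}
\end{lem}

\begin{proof}
Let $J_t(\xi)<\infty$ and $u-t\leq N+BL$, and let $[d,d+m]$ contain the levels of the memories reachable from $(t,\xi)$ at the times $t+1,\ldots,u$. Begin with a route to time $\min(u,t+N)$ such that $c+j\leq H_m(N)$. We extend it repeatedly. Suppose that we have a route of cost $(c,j)$ from $(t,\xi)$ to $(t',\zeta)$, with $t'<u$, and put $u'=\min(u,t'+L)$.

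\emph{Case 1: $(t',\zeta,u')$ has height at most $m-1$.} Extend the route to time $u'$, adding at most $H_{m-1}(L)$ to $c+j$.

If Case 1 does not hold, both extreme levels occur. That is, a memory $\zeta^-$ of level $d$ and a memory $\zeta^+$ of level $d+m$ are reachable from $(t',\zeta)$, at some times $\tau^-$ and $\tau^+$ in $\{t'+1,\ldots,u'\}$. Both are then reachable from $(t,\xi)$.

\emph{Case 2: both extremes occur and $c\geq L$.} Move to $(\tau^-,\zeta^-)$. As $d<d+m\leq k$, the rank of $\zeta^-$ is $d$. The memory $\Phi_{t,\tau^-}(\xi,0)$ is reachable and so has rank at least $d$. Lemma~\ref{lem:rules}(b) gives $(t,\xi)\to_0(\tau^-,\zeta^-)$. With Lemma~\ref{lem:rules}(a) applied from $(t',\zeta)$, we get a route of cost $(0,j+L)$. The sum of the two costs has not increased.

\emph{Case 3: both extremes occur and $c<L$.} Move to $(\tau^+,\zeta^+)$. By transitivity, $(t,\xi)\to_{2L}(\tau^+,\zeta^+)$. The level of $\zeta^+$ is maximal, so Lemma~\ref{lem:rules}(c) applied from $(t,\xi)$ gives a route of cost $(2L,2L)$, whatever the previous value of $j$.

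Each step advances time, so the process reaches $u$. Case 1 occurs at most $B$ times, since it either advances time by $L$ or ends the process. Cases 2 and 3 replace $c+j$ by at most $\max\{c+j,4L\}$. This proves \eqref{eq:rec}.
\end{proof}

The recursion is solved in Appendix~\ref{app:rec}, with the following outcome.

\begin{lem}\label{lem:solve}
$H_k(T)\leq256\,T^{1-1/k}$.
\end{lem}

\subsection{The largest number of correctable outliers}

\begin{theorem}[Limit on correction]\label{th:main}
Consider any system \eqref{eq:sys} and any continuous tame observer of order $q\geq n$. If the observer corrects $r$ outliers on the horizon $T$, then
\begin{equation}\label{eq:main}
r<256\,T^{1-1/(q-n+1)}.
\end{equation}
\end{theorem}

\begin{proof}
All levels lie in $[0,k]$, so $(0,\xi_0,T)$ has height at most $k$. Since $J_0(\xi_0)=0$, there is a memory $\zeta$ with $J_T(\zeta)\leq H_k(T)$. The result follows from \eqref{eq:J} and Lemma~\ref{lem:solve}.
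\end{proof}

\begin{coro}[Exact exponent]\label{cor:exp}
Under (U), for every fixed $q>n$,
\[
r^\star(q,T)=\Theta\big(T^{1-1/(q-n+1)}\big)\qquad(T\to\infty).
\]
The same holds if resilience is required instead of correction.
\end{coro}

\begin{proof}
Combine Theorem~\ref{th:main} with Theorem~\ref{th:upper}(i), taking $k=q-n+1$ and $B=\lfloor(N/(4k))^{1/k}\rfloor$.
\end{proof}

\begin{coro}[Constant fraction of outliers]\label{cor:log}
For any system \eqref{eq:sys}, a continuous tame observer of order $q\geq n$ which corrects $r$ outliers, $1\leq r\leq T$, satisfies
\begin{equation}\label{eq:order}
q>n-1+\frac{\log T}{\log(256\,T/r)}.
\end{equation}
Under (U) and for fixed $0<\alpha<1/(64n\ell)$, the least order of a continuous tame observer resilient to $\lfloor\alpha T\rfloor$ outliers is $\Theta(\log T)$.
\end{coro}

\begin{proof}
Inequality \eqref{eq:order} is a rearrangement of \eqref{eq:main}. An observer of order less than $n$ can be padded with unused registers. The matching observer is given by Theorem~\ref{th:upper}(ii).
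\end{proof}

Consequently, an estimator of \cite{KBBB} that corrects a constant fraction of outliers has no continuous tame recursive counterpart of order $o(\log T)$ with the same guarantee. This covers a moving-horizon scheme with a fixed window and a fixed number of arrival-cost parameters, provided that its update is continuous and tame. The limit comes from the exactness contained in \eqref{eq:res}. It does not exclude observers whose error is merely small, or tends to zero with $T$.

\section{Two variants of the class of observers}\label{sec:variants}

\subsection{Differentiable updates}

The observers of Section~\ref{sec:construction} are not differentiable. An elementary rank argument, in the spirit of \cite{Abelson}, shows that this cannot be avoided.

\begin{prop}
If an observer of order $q$ with $C^1$ updates, tame or not, corrects $r$ outliers, then $r\leq q-n$.
\end{prop}

\begin{proof}
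For a set $S$ of times, regard $\xi_T$ as a function of $(x_0,f_S)$, the noise being zero outside $S$. Let $d_j$ be the largest rank of $\partial\xi_T/\partial f_S$ over all points and all $|S|\leq j$.

Fix $j\leq r$. Choose $S$ and an open set on which the rank $d_j$ is attained and the Jacobian with respect to $(x_0,f_S)$ has constant rank. There, the kernel of this Jacobian is the tangent space to a level set of $\xi_T$. Since $x_0$ is constant on such a set, the Jacobian has rank $n+d_j$. In particular $d_j\leq q-n$.

Moreover, the range of $\partial\xi_T/\partial x_0=\sum_t(\partial\xi_T/\partial y_t)M_t$ is not contained in that of $\partial\xi_T/\partial f_S$. Adding a suitable time to $S$ thus raises the rank, so $d_{j+1}>d_j$. It follows that $r\leq d_r\leq q-n$.
\end{proof}

\subsection{Discontinuous updates}

\begin{rem}
Continuity cannot be removed from Theorem~\ref{th:main}. For $n=n_y=1$ and $M_t=1$, the majority vote \cite{BM} is a semialgebraic observer of order two which corrects any $r<T/2$ outliers. It is not resilient, however. If $T$ is odd and the samples are pairwise distinct, it returns the last one. A single outlier and an arbitrarily small dense noise then cause an arbitrarily large error.
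\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have quantified what is lost when resilient batch estimation is replaced by a continuous tame recursion. Under (U), an observer of fixed order $q>n$ can correct $\Theta(T^{1-1/(q-n+1)})$ outliers and no more, and a small constant fraction requires order $\Theta(\log T)$. Piecewise linear observers attain both limits with a linear error bound. The constants have not been optimized. Two questions remain open: whether Theorem~\ref{th:main} holds for continuous updates which are not tame, and whether a similar limit holds for discontinuous tame observers satisfying \eqref{eq:res}.

\appendices

\section{Proof of Lemma~\ref{lem:inf}}\label{app:inf}

By (F1), a nonempty bounded $(\theta,a)$-definable subset of $\HR$ has a supremum and an infimum, and these lie in $\langle a\rangle$.

(a) Let $\rho\in\langle a\rangle$ be positive. Let $\delta$ be the supremum of the $\delta'\in(0,1]$ such that $\|G(z)-G(a)\|<\rho$ for all $z$ in the domain with $\|z-a\|<\delta'$. By continuity, $\delta$ is a positive element of $\langle a\rangle$. Hence $\|b-a\|<\delta$ and $\|G(b)-G(a)\|<\rho$.

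(b) Suppose that $b\not\equiv a$. Some $\theta$-definable set $X$ contains $b$ but not $a$. After intersecting it with a $\theta$-definable set of least dimension containing $b$, we have $\dim X=\rk(b)$. The distance from $a$ to $X$ lies in $\langle a\rangle$ and is at most $\|b-a\|$, so it is zero. Thus $a\in\overline X\setminus X$, and (F2) gives $\rk(a)<\rk(b)$, a contradiction.

(c) Let $X$ be a $\theta$-definable set containing $(a,s)$. The distance from $0$ to $\{v:(a,v)\in X\}$ lies in $\langle a\rangle$ and is at most $\|s\|$, so it is zero. This is a $\theta$-definable property of $a$, and hence it holds for $a'$. Consider the conditions $(a',s')\in X$ for all such $X$, together with $\|s'\|<\rho$ for all positive $\rho\in\langle a',z\rangle$. They are countably many, and any finite number of them can be met, because the sets $X$ are stable under finite intersections. By (F1), they have a common solution $s'$. \hfill$\square$

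\section{Proof of Lemma~\ref{lem:solve}}\label{app:rec}

If $T^{1/k}<8$, the claim follows from $H_k(T)\leq T$. Otherwise let $B=\lfloor T^{1/k}/8\rfloor\geq T^{1/k}/16$ and, for $m,i\geq0$, define
\[
N_{m,i}=2^iB^m,\qquad \rho_{m,i}=\frac{B\,H_m(N_{m,i})}{4N_{m,i}} .
\]
By \eqref{eq:basic}, $\rho_{0,i}=0$. For $m\geq1$, taking $N=0$ and $L=N_{m-1,0}$ in \eqref{eq:rec} gives $\rho_{m,0}\leq1+\rho_{m-1,0}$, so $\rho_{m,0}\leq m$. Taking $L=N_{m-1,i}$ and $N=BL$ gives
\[
\rho_{m,i+1}\leq\tfrac12\max\{1,\rho_{m,i}\}+\tfrac12\rho_{m-1,i}.
\]
By induction on $i$, it follows that $\rho_{m,i}\leq1+2^m(3/4)^i$ for all $m$. In particular $\rho_{k,3k}\leq2$. This means that $H_k(N_0)\leq8N_0/B$ for $N_0=(8B)^k\leq T$. By \eqref{eq:basic},
\[
H_k(T)\leq\Big\lceil\frac{T}{N_0}\Big\rceil\frac{8N_0}{B}\leq\frac{16T}{B}\leq256\,T^{1-1/k}.
\]
\hfill$\square$

\begin{thebibliography}{99}
\bibitem{KBBB} A.~Kircher, L.~Bako, E.~Blanco, and M.~Benallouch. An optimization framework for resilient batch estimation in cyber-physical systems. arXiv:1906.01714, 2019.
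\bibitem{Fawzi} H.~Fawzi, P.~Tabuada, and S.~Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Trans. Automat. Control}, 59(6), 2014.
\bibitem{AZ} A.~Alessandri and L.~Zaccarian. Stubborn state observers for linear time-invariant systems. \emph{Automatica}, 88, 2018.
\bibitem{AA} A.~Alessandri and M.~Awawdeh. Moving-horizon estimation with guaranteed robustness for discrete-time linear systems and measurements subject to outliers. \emph{Automatica}, 67, 2016.
\bibitem{BM} R.~S. Boyer and J~S. Moore. MJRTY: a fast majority vote algorithm. In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}. Kluwer, 1991.
\bibitem{RB} P.~J. Rousseeuw and G.~W. Bassett. The remedian: a robust averaging method for large data sets. \emph{J. Amer. Statist. Assoc.}, 85, 1990.
\bibitem{MP} J.~I. Munro and M.~S. Paterson. Selection and sorting with limited storage. \emph{Theoret. Comput. Sci.}, 12, 1980.
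\bibitem{MRL} G.~S. Manku, S.~Rajagopalan, and B.~G. Lindsay. Approximate medians and other quantiles in one pass and with limited memory. In \emph{Proc. ACM SIGMOD}, 1998.
\bibitem{GK} M.~Greenwald and S.~Khanna. Space-efficient online computation of quantile summaries. In \emph{Proc. ACM SIGMOD}, 2001.
\bibitem{CV} G.~Cormode and P.~Vesel\'y. A tight lower bound for comparison-based quantile summaries. In \emph{Proc. ACM PODS}, 2020.
\bibitem{Wang} Y.~Wang. Tight streaming lower bounds for deterministic approximate counting. In \emph{Proc. ACM-SIAM SODA}, 2025.
\bibitem{Abelson} H.~Abelson. Lower bounds on information transfer in distributed computations. \emph{J. ACM}, 27, 1980.
\bibitem{Qureshi} K.~Qureshi. Information limits of replay-free recurrent state migration. arXiv:2611.19345, 2026.
\bibitem{vdD} L.~van~den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
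\bibitem{Wilkie} A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.
\bibitem{CK} C.~C. Chang and H.~J. Keisler. \emph{Model Theory}. North-Holland, third edition, 1990.
\bibitem{Pillay} A.~Pillay. On groups and fields definable in o-minimal structures. \emph{J. Pure Appl. Algebra}, 53, 1988.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\end{thebibliography}

\end{document}
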